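# When Do Triplet Posteriors Come from a Distribution on Species Trees?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Lily-T method of Richards and Kubatko assigns posterior probabilities to the rooted trees on each set of three taxa, using only those three sequences. We ask whether such probabilities can be *coherent*, that is, the marginals of one distribution on $n$-taxon trees. We work under the multispecies coalescent with a fixed population parameter, the Jukes–Cantor model, a molecular clock, and $J$ independent loci of fixed length. Lily-T can fail to be coherent with four taxa, however large $J$ is. We prove that a statistically consistent triplet method can be coherent with probability tending to one, uniformly over species trees, if and only if $n=o(J)$. If a vanishing discrepancy is allowed in each triplet, the condition becomes $\log n=o(J)$. An explicit recalibration of Lily-T attains both thresholds. Finally, a triplet method that is coherent on every data set is on average no more accurate than a single gene tree, regardless of the number of loci.

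## 2 Introduction

Probabilities of large species trees are expensive to compute, while probabilities of three-taxon trees are cheap. Richards and Kubatko [14] exploit this in Lily-T. They calculate a posterior distribution for every set of three taxa, prove that the true triplet is eventually preferred, and pass the posteriors to an assembly algorithm. They point out that assembly returns a point estimate, so the probabilities are lost.

This raises a more basic question. Is there any distribution on $n$-taxon trees that these probabilities describe? If there is, we can sample whole trees from it and attach probabilities to clades without contradicting any triplet.

We write $ab|c$ for the rooted triplet in which $a$ and $b$ form a cherry.

**Definition 1.** A *triplet rule* assigns, for each number of loci $J$, nonnegative numbers $r(xy|z)=r(yx|z)$, $r(xz|y)$ and $r(yz|x)$ with sum one to any three aligned sequences $x,y,z$. We write $r(ab|c)$ for its value on the sequences of taxa $a,b,c$. Its *error* is
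$$\mathrm{err}_J(\tau_1,\tau_2)=1-E[r(ab|c)],$$
where the data come from the species tree $ab|c$ with node times $\tau_1<\tau_2$. The rule is *consistent* if the error tends to zero as $J\to\infty$ for all $0<\tau_1<\tau_2$.

A rule may be tuned to $n$, $J$ and the model. It may not use the names of the taxa or the sequences of other taxa.

**Definition 2.** The output of a rule on an $n$-taxon data set is *$\eta$-coherent* if some random rooted binary tree displays each triplet $ab|c$ with probability within $\eta$ of $r(ab|c)$. It is *coherent* if this holds with $\eta=0$.

Three familiar approaches show the tension between these requirements. A full Bayesian analysis [8] gives coherent triplet probabilities, but each depends on all the sequences. The frequencies of triplets among gene trees are coherent and can be computed three taxa at a time. However, the frequency of the true triplet tends to $1-\frac23e^{-f}$, where $f$ is its internal branch length [13], rather than to one. Lily-T works three taxa at a time and is consistent, but nothing in its construction enforces coherence.

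The closest earlier work is axiomatic. Bryant, Francis and Steel [3] showed that no consensus method satisfying basic regularity conditions is stable under the addition of taxa. Delucchi, Hoessly and Paolini [6] extended this to binary input trees. Those results concern deterministic methods that must behave well on every input. Randomized and quantitative forms of Arrow's theorem [1, 10] address related questions for rankings. Here the output is a probability, and our main theorem asks for coherence only on most data generated by the model. The answer then depends on how the number of taxa compares with the number of loci. To our knowledge this question has not been studied.

We borrow several tools. Theorem 4.6 uses the tensorization of maximal correlation [17], much as in lower bounds for locality-sensitive hashing [12]. Lemma 6.2 is motivated by work on random kernel matrices [5], where the linear part of a kernel has a visible effect on the spectrum once the sample size is comparable to the dimension. Cutting by random hyperplanes is standard in hashing and stochastic geometry [4, 11].

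## 3 Method

Algorithm 1 outlines the procedure that attains our thresholds. It has one tuning parameter $K\ge1$.

> **Algorithm 1: Recalibrated Lily-T**
>
> 1. For each pair of taxa, find the similarity $\hat\sigma_{ab}$ (section 3.1) and set $d_{ab}=e^{-K\hat\sigma_{ab}/2}$.
> 2. For each triplet, report the probability $r_K(ab|c)$ (section 3.2).
> 3. If the $d_{ab}$ are Euclidean distances, draw $n$-taxon trees with exactly these triplet probabilities (section 3.3).

### 3.1 Data structure

The species tree is rooted, binary and ultrametric, with node times in coalescent units. One individual is sampled per species. At each of $J$ independent loci, a gene tree is drawn from the multispecies coalescent, and $L$ sites evolve on it under the Jukes–Cantor model. The case $L=1$ is the independent-sites model of [14].

The locus length $L$ and the population parameter $\theta>0$ are fixed throughout. As in [14], the nontrivial eigenvalue of the one-site substitution matrix over time $t$ is $e^{-\kappa t}$, where $\kappa=4\theta/3$.

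Let $s_{ab}$ count the sites at which $a$ and $b$ agree, and put
$$\hat\sigma_{ab}=\frac43\,\frac{s_{ab}}{JL}-\frac13,\qquad \sigma(t)=\frac{e^{-2\kappa t}}{1+2\kappa}.$$
If distinct taxa $a$ and $b$ diverge at time $\tau_{ab}$, averaging over their coalescence time gives $E[\hat\sigma_{ab}]=\sigma(\tau_{ab})$.

### 3.2 Derivation of the triplet probabilities

In Lily-T, the prior-averaged probability of the site pattern that supports a topology exceeds that of each conflicting pattern by a common factor $\rho>1$. The number of sites supporting $ab|c$ is $s_{ab}$ minus the number of sites at which all three taxa agree. Cancelling common factors in Bayes's theorem gives
$$r_{\rm Lily}(ab|c)=\frac{\rho^{s_{ab}}}{\rho^{s_{ab}}+\rho^{s_{ac}}+\rho^{s_{bc}}}.\tag{1}$$
Here $\rho$ depends continuously on a hyperparameter that is estimated from the three pairwise distances. Where that estimate is undefined, Lily-T may be completed arbitrarily.

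Within a set of three taxa, $d_{ab}$ is proportional to $r_{\rm Lily}(ab|c)^{-2K/(3JL\log\rho)}$. The following rule is therefore a recalibration of (1):
$$r_K(ab|c)=\frac{d_{ac}+d_{bc}-d_{ab}}{d_{ab}+d_{ac}+d_{bc}}.\tag{2}$$
If one of the three values is negative, we instead divide all the probability equally among the pairs at smallest distance.

### 3.3 Sampling the $n$-taxon species tree

Suppose $d_{ab}=|v_a-v_b|$ for points $v_a$ in a Euclidean ball of radius $M$ about the origin. Draw independent hyperplanes with uniform normal direction and offset uniform on $[-M,M]$. Start with all taxa in one block, and let each hyperplane in turn split every block that it separates. The points are distinct, so this almost surely produces a rooted binary tree.

A hyperplane separates $a$ from $b$ with probability $\lambda d_{ab}$, for a constant $\lambda$. It therefore separates $c$ from both $a$ and $b$ with probability $\lambda(d_{ac}+d_{bc}-d_{ab})/2$. The first hyperplane to split $\{a,b,c\}$ decides their triplet, so $ab|c$ has probability (2). Thus **the output of $r_K$ is coherent whenever the $d_{ab}$ are Euclidean distances.**

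By Schoenberg's criterion [15], the $d_{ab}$ are Euclidean exactly when the matrix $(d_{ab}^2)$, with zero diagonal, is negative semidefinite on $\mathbf 1^\perp$, the vectors with sum zero. One eigendecomposition checks this and gives the points.

## 4 Results

For a given rule, let $q_\eta(n,J)$ be the infimum, over all $n$-taxon species trees, of the probability that the output is $\eta$-coherent. We assume $n\ge4$. All proofs are in the Appendix.

### 4.1 Thresholds for coherence

Lily-T can be far from coherent, and more data do not remove the worst case.

**Proposition 4.1.** For Lily-T there is $c_0=c_0(\theta,L)>0$ such that $q_{1/4}(n,J)\le e^{-c_0n}$ for all sufficiently large $J$ and all $n\ge4$.

Our main result determines when some other rule can succeed.

**Theorem 4.2.** Fix $\theta$ and $L$, and let $n=n(J)$ with $J\to\infty$.

(a) There is a consistent triplet rule with $q_0(n,J)\to1$ if and only if $n/J\to0$. If $n\ge\gamma J$ for a constant $\gamma>0$, then every consistent rule has $q_0(n,J)\to0$.

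(b) There is a consistent triplet rule with $q_\eta(n,J)\to1$ for every $\eta>0$ if and only if $(\log n)/J\to0$. If $\log n\ge\gamma J$, then every consistent rule has $q_{1/10}(n,J)\to0$.

### 4.2 Finite-sample bounds

Theorem 4.2 rests on two quantitative statements. The first applies to every rule.

**Theorem 4.3.** For $\tau>0$ there is a constant $C=C(\theta,L,\tau)$ with the following property. Let $f>0$. Suppose a triplet rule is coherent with probability at least $q$ on every $n$-taxon species tree whose internal node times lie in $[\tau,\tau+f]$. Then
$$\mathrm{err}_J(\tau,\tau+f)\ \ge\ \frac23\,q\,e^{-f}-Cf\sqrt{\frac Jn}-\frac1{\sqrt n}.$$

The quantity $\frac23e^{-f}$ is the probability that a single gene tree has the wrong triplet. So if $n/J\to\infty$ and $q\to1$, the rule is asymptotically no more accurate than one gene tree.

**Theorem 4.4.** Let $K\ge1$. There is $c_1=c_1(\theta)>0$ such that $r_K$ has the following properties.

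(a) With $\Delta=\sigma(\tau_1)-\sigma(\tau_2)$,
$$\mathrm{err}_J(\tau_1,\tau_2)\le e^{-K\Delta/4}+2e^{-J\Delta^2/15}.$$

(b) On any $n$-taxon species tree, let $w<1$ be the difference between the largest and smallest values of $\sigma(\tau_{ab})$ over $a\ne b$. The $d_{ab}$ are Euclidean, and hence the output is coherent, except with probability at most
$$6L\cdot9^n\exp\left(-c_1JK^{-2}e^{-2Kw}\right).$$

(c) On any $n$-taxon species tree, the output is $e^{-K}$-coherent except with probability at most $n^2\exp(-JK^{-2}e^{-2K}/16)$.

For rapid radiations, the two theorems match in both the number of taxa and the branch length.

**Corollary 4.5.** Fix $\tau>0$, and let $n\ge100$ and $0<f\le1$. Consider rules that have $\mathrm{err}_J(\tau,\tau+f)\le0.1$ and are coherent with probability at least $0.9$ on every $n$-taxon tree with internal node times in $[\tau,\tau+f]$. The smallest $J$ for which such a rule exists is $\Theta(n/f^2)$, with constants depending on $\theta$, $L$ and $\tau$.

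Without the coherence requirement, Theorem 4.4(a) gives the same error with $O(1/f^2)$ loci.

### 4.3 Rules that are always coherent

Suppose a possibly randomized estimator of rooted binary trees ignores taxon names, and adding a taxon never changes the distribution of the inferred tree on the others. Its triplet probabilities then form a rule that is coherent on every data set.

We can also consider rules whose input is the $J$ true gene tree topologies restricted to three taxa. Such rules are again required to treat the taxa symmetrically.

**Theorem 4.6.** Suppose a triplet rule, for sequences or for true gene tree topologies, is coherent on every data set with $J$ loci and any number of taxa. Then
$$\mathrm{err}_J(\tau,\tau+f)\ge\tfrac23e^{-f}\qquad\text{for all }\tau,f>0.$$
For gene tree data, equality is attained by returning one gene tree chosen uniformly at random.

## 5 Conclusions and further work

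Consistent triplet probabilities can describe a single distribution on trees, with high probability on every species tree, exactly when loci greatly outnumber taxa. Approximate agreement needs exponentially fewer loci. When Algorithm 1 reaches its last step, it gives a distribution on whole trees that reproduces every triplet probability.

The results have limits. The lower bounds concern the worst species tree, and the trees used in the proofs are close to polytomies. Coherence is not calibration: the recalibrated probabilities are not Bayesian posteriors, and they can approach one slowly. We have not optimized constants or run simulations.

Two questions remain open. For trees whose node times are spread over a fixed interval, Theorem 4.4 uses $ne^{O(1/f)}$ loci to resolve a branch of length $f$, while our lower bound is of order $n/f^2$. We do not know the correct dependence on $f$ there. We also do not know the thresholds of Theorem 4.2 when the input is gene trees or when $L$ grows with $J$.

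## 6 Appendix

### 6.1 Preliminaries

We write $X\preceq Y$ if $Y-X$ is positive semidefinite (PSD).

**Polytomies.** For fixed $n$ and $J$, the distribution of the data is continuous in the node times. A lower bound on the probability of $\eta$-coherence over all binary trees with node times in an interval therefore also holds for nonbinary trees with node times in that interval.

**Consequences of coherence.** Fix a taxon $d$ in a rooted tree. The relation "$a=b$ or $ab|d$" is an equivalence relation on the other taxa. Hence an $\eta$-coherent output satisfies
$$r(ab|d)+r(bc|d)-r(ac|d)\le1+3\eta.\tag{3}$$
The indicator matrix of an equivalence relation is PSD. So for a coherent output,
$$\text{the matrix with unit diagonal and off-diagonal entries }r(ab|d)\text{ is PSD.}\tag{4}$$

**Population states.** We use the standard duality between the coalescent and the Wright–Fisher diffusion [7]; see [2] for its role on species trees. Each point of the species tree carries a *state* $\omega=(\omega_1,\dots,\omega_J)$, where $\omega_j$ gives the frequencies of the $4^L$ types at locus $j$. The root state is stationary. States evolve toward the leaves by the diffusion, independently across loci and conditionally independently on different branches. Each leaf sequence is sampled from the state at that leaf.

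Given the state at a point, the data below it can equivalently be generated in three steps:

1. Run the coalescent up to that point.
2. Draw the types of the surviving lineages independently from $\omega_j$.
3. Run substitution back down to the leaves.

Let $Q_t$ be the substitution matrix of a locus. Given the state $\omega$ at height $t$, each descendant sequence has law $\nu=\bigotimes_j\nu_j$, where $\nu_j=\omega_jQ_t$. Leaves that separate at that point are conditionally independent. If $t\ge\tau$, every entry of $\nu_j$ is at least
$$p_0=\left(\frac{1-e^{-\kappa\tau}}4\right)^L.$$
Let $\Pi_j$ and $\Pi$ be the projections onto constants in $L^2(\nu_j)$ and $L^2(\nu)$.

**Lemma 6.1.** Let $x,y$ be the sequences of two species that diverge a time $\delta$ below a point with state $\omega$. Then $E[g(x)h(y)\mid\omega]=\langle g,M_\delta h\rangle_\nu$, where
$$M_\delta=\bigotimes_j\left(\Pi_j+(1-e^{-\delta})A_j\right),\qquad 0\preceq A_j\preceq I-\Pi_j.$$

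*Proof.* Consider locus $j$. With probability $e^{-\delta}$ the lineages do not coalesce below the point, and $x_j,y_j$ are independent. Otherwise, $x_j,y_j$ are independent and identically distributed given the time and type $\xi$ of their common ancestor, and each still has marginal law $\nu_j$. The bilinear form $E\big[E(g\mid\xi)E(h\mid\xi)\big]$ is represented by a PSD contraction that fixes constants. Write this operator as $\Pi_j+A_j$, and take the product over loci. ∎

### 6.2 Proof of Proposition 4.1

Take a four-taxon star tree of height one. The six match counts at a locus have equal means. Their covariance matrix is nonsingular. Indeed, every alignment has positive probability, including one with no matches and, for each pair, one whose only match is a single match in that pair.

By the central limit theorem, the event that
$$s_{ab}>s_{bc}>s_{cd}>\max(s_{ac},s_{ad},s_{bd}),$$
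with all three gaps at least $\sqrt J$, has positive limiting probability. For each triple, the estimated $\rho$ converges in probability to a constant greater than one. By (1), on this event $r_{\rm Lily}(ab|d)$ and $r_{\rm Lily}(bc|d)$ tend to one, while $r_{\rm Lily}(ac|d)$ tends to zero. So for all large $J$, inequality (3) with $\eta=1/4$ fails with probability at least some $p>0$.

Now join $\lfloor n/4\rfloor$ such stars, and any remaining taxa, at a root whose height tends to infinity. The stars' data become independent, so $q_{1/4}(n,J)\le(1-p)^{\lfloor n/4\rfloor}$. ∎

### 6.3 Proof of Theorem 4.3

The proof uses one spectral quantity $T$ in two ways. If $T$ is large, then (4) is likely to fail. If $T$ is small, the rule responds slowly to an increase in the internal branch length. Constants denoted by $C$ may change from line to line and depend only on $p_0$ and $L$.

Let $\nu$ be a product law whose one-locus probabilities are at least $p_0$. Let $R(x,y)\in[0,1]$ be symmetric, and view $R$ as an integral operator on $L^2(\nu)$. Let $V$ be the space of sums of functions of single loci. Take an orthonormal basis $\phi=(\phi^0,\phi^1,\dots,\phi^J)$ of $V$, where $\phi^0=1$ and the vector $\phi^j$ is a basis for the mean-zero functions of locus $j$. Put
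$$B=E[R(x,y)\phi(x)\phi(y)^\top],$$
with $x,y$ independent from $\nu$. Define $T=T(R,\nu)$ to be the sum of the positive eigenvalues of $B$. Bessel's inequality gives $\|B\|_F\le1$, so
$$T\le\sqrt{\dim V}\le\sqrt{4^LJ}.\tag{5}$$

**Lemma 6.2.** Suppose $T=1+u$ with $u>0$. Let $x_1,\dots,x_m$, where $m\ge3$, be independent with law $\nu$. Let $\mathbf R$ have unit diagonal and off-diagonal entries $R(x_i,x_k)$. Then
$$P(\mathbf R\succeq0)\le \frac{C_1J}{mu^2},$$
where $C_1$ depends only on $p_0$.

*Proof.* Let $\Gamma$ project onto the positive eigenspace of $B$, and set $G(x,y)=\phi(x)^\top\Gamma\phi(y)$. Since $1+|\phi^j(x)|^2=1/\nu_j(x_j)$, we have $|\phi(x)|^2\le J/p_0$. Orthonormality then gives
$$E_y\,G(x,y)^2\le J/p_0,\qquad E_v[G(x,v)G(v,y)]=G(x,y),\qquad E[R(x,y)G(x,y)]=T.\tag{6}$$

Let $U_1,U_2,U_3$ be the averages, over ordered tuples of sample points with distinct indices, of
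$$R(x,y)G(x,y),\qquad G(x,y)^2,\qquad h(x,y,v)=R(x,y)G(x,v)G(v,y).$$
By (6), $EU_1=EU_3=T$ and $EU_2\le CJ$. Disjoint tuples are independent, so $\operatorname{Var}U_1\le CJ/m$.

To bound $\operatorname{Var}U_3$, note first that (6) gives $Eh^2\le CJ^2$. It also gives $E[h\mid x]=E_y[R(x,y)G(x,y)]$, which is at most $C\sqrt J$ in absolute value. The same bound holds for $E[h\mid y]$.

Next, $E[h\mid v]=\phi(v)^\top B'\phi(v)$, where $B'=\Gamma B\Gamma$ has $\|B'\|_F\le1$. Expand this quadratic form in blocks. The terms $(\phi^j)^\top B'_{jk}\phi^k$ with $j<k$ are uncorrelated and have variances $\|B'_{jk}\|_F^2$. The terms with $j=k$ are independent of one another and have variances at most $\|B'_{jj}\|_F^2/p_0^2$. Thus $\operatorname{Var}E[h\mid v]\le C$.

It follows that two terms of $U_3$ sharing exactly one index have covariance at most $CJ$. Two terms sharing more have covariance at most $CJ^2$. These cases make up fractions $O(1/m)$ and $O(1/m^2)$ of all pairs of terms. Hence
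$$\operatorname{Var}U_3\le C(J/m+J^2/m^2).$$

Let $\mathbf G$ have zero diagonal and off-diagonal entries $G(x_i,x_k)$. Then
$$\operatorname{tr}(\mathbf{RG})=m(m-1)U_1,\qquad \operatorname{tr}(\mathbf{GRG})=m(m-1)\big(U_2+(m-2)U_3\big).$$
If $\mathbf R\succeq0$, Cauchy–Schwarz gives $(\operatorname{tr}\mathbf{RG})^2\le\operatorname{tr}(\mathbf R)\operatorname{tr}(\mathbf{GRG})$. Therefore
$$U_1^2\le\frac{U_2}{m-1}+\frac{m-2}{m-1}U_3\le\frac{U_2}{m-1}+T+|U_3-T|.$$
Since $U_1^2\ge T^2-2T|U_1-T|$, this implies
$$Tu\le2T|U_1-T|+|U_3-T|+\frac{U_2}{m-1}.$$
One of the three terms is at least $Tu/3$. Put $\zeta=J/(mu^2)$, and recall that $T\ge\max(1,u)$. Chebyshev's inequality for the first two terms and Markov's for the third bound the total probability by $C(\zeta+\zeta^2)$. This proves the claim for $\zeta\le1$, and it is trivial otherwise. ∎

*Proof of Theorem 4.3.*

**Step 1: response to branch length.** Fix the state $\omega^0$ at a root of height $\tau+f$, and fix a sequence $z$. Put $R_z(x,y)=r(xy|z)$. For $0\le s\le f$, let
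$$F_z(s)=E[R_z(x,y)\mid\omega^0],$$
where the species of $x$ and $y$ diverge a time $s$ below the root. This is a smooth function of $s$, being built from entries of $Q_t$ and integrals over an exponential coalescence time.

Let $\nu^s$ be the random leaf law determined by the state at time $s$ below the root. Put $u_z(s)=\max\{T(R_z,\nu^s)-1,0\}$.

Apply Lemma 6.1 at that point. The conditional mean of $R_z(x,y)$ for a divergence $\delta$ later is $\operatorname{tr}(R_zM_\delta)$. Expanding the tensor product gives
$$M_\delta=e^{-\delta}\Pi+(1-e^{-\delta})(\Pi+A)+O(\delta^2),$$
where $A=\sum_j\Pi_1\otimes\dots\otimes A_j\otimes\dots\otimes\Pi_J$. For fixed $J$, the remainder is uniform in the state. The operator $\Pi+A$ vanishes on $V^\perp$ and lies between $0$ and $I$ on $V$. Consequently $\operatorname{tr}(R_z(\Pi+A))\le T(R_z,\nu^s)$.

Average over the state and let $\delta\downarrow0$. We obtain
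$$F_z'(s)\le1-F_z(s)+E[u_z(s)\mid\omega^0].$$
Integration gives
$$1-F_z(f)\ge e^{-f}(1-F_z(0))-f\bar u_z,\qquad \bar u_z=\frac1f\int_0^fE[u_z(s)\mid\omega^0]\,ds.\tag{7}$$

**Step 2: a tree that tests all values of $u_z$ at once.** For each $i\ge1$ with $m_i=\lfloor n/(4i^2)\rfloor\ge3$, attach to the root a star clade of $m_i$ taxa. Let it radiate a time $t_i$ below the root, where the $t_i$ are independent and uniform on $[0,f]$. These clades use fewer than $n/2$ taxa. Attach the remaining $\ell\ge n/2$ taxa directly to the root, and call their sequences $z_1,\dots,z_\ell$. Set
$$\pi=P(\text{the output is coherent}\mid\omega^0,z_1,\dots,z_\ell).$$
The hypothesis holds for every choice of the $t_i$, so $E\pi\ge q$.

Let $u_0=C_2\sqrt{J/n}$, where $C_2^2=\max(16C_1,\,12\cdot4^L)$. Fix $z=z_k$. Under the conditioning above, the clades are independent, and their values of $u_z(t_i)$ are copies of one random variable $U$ with mean $\bar u_z$.

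We have $m_i\ge n/(8i^2)$. So if the value for clade $i$ is at least $iu_0$, Lemma 6.2 shows that this clade violates (4) with probability at least $1/2$. For indices with $m_i<3$ we have $n<12i^2$, and then $P(U\ge iu_0)=0$ by (5). Therefore
$$\pi\le\prod_{i\ge1}\left(1-\tfrac12P(U\ge iu_0)\right)\le\exp\left(-\tfrac12(\bar u_z/u_0-1)\right).$$
Since $ve^{-(v-1)/2}\le2$ for $v\ge0$, it follows that
$$\pi\,\bar u_{z_k}\le2u_0\quad\text{for every }k.\tag{8}$$

**Step 3: averaging.** For every $k$, the error equals $E[1-F_{z_k}(f)]$. Multiplying the nonnegative integrand by $\pi$ can only decrease it. Averaging over $k$ and applying (7) and (8) gives
$$\mathrm{err}_J(\tau,\tau+f)\ge e^{-f}E\left[\pi\cdot\frac1\ell\sum_{k=1}^\ell(1-F_{z_k}(0))\right]-2fu_0.$$
Given $\omega^0$, the variables $F_{z_k}(0)$ are independent and lie in $[0,1]$. Each has mean $1/3$, because three leaves of a star are exchangeable. The average in the display therefore differs from $2/3$ by at most $1/(2\sqrt\ell)\le n^{-1/2}$ in mean absolute value. Since $E\pi\ge q$, the theorem follows. ∎

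**Remark.** The argument works for each value of $\omega^0$ separately, so it also applies to rules for unrooted quartets, such as Lily-Q [14]. Attach one more taxon $d$ above the root and condition on its sequence as well. Rooting at $d$ turns the quartet rule into a triplet rule, which is coherent whenever the quartet probabilities are. The same bound follows for the error on $(((a,b),c),d)$, with $q$ now bounding the probability of coherence on these $(n+1)$-taxon trees.

### 6.4 Proof of Theorem 4.4

Let $\hat\Sigma$ and $\Sigma$ have unit diagonal and off-diagonal entries $\hat\sigma_{ab}$ and $\sigma(\tau_{ab})$, respectively. Let $\sigma_0$ and $\sigma_1=\sigma_0+w$ be the smallest and largest off-diagonal entries of $\Sigma$. We write $g[\Sigma]$ for entrywise application of $g$, and $\circ$ for the entrywise product.

For $t\le1$, the relation $\Sigma_{ab}\ge t$ is an equivalence relation. If $g$ is nondecreasing on the entries of $\Sigma$, then $g[\Sigma]$ is $g(\sigma_0)\mathbf{11}^\top$ plus a nonnegative combination of the indicator matrices of these relations. For such $g$,
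$$g[\Sigma]\text{ is PSD on }\mathbf1^\perp,\text{ and is PSD everywhere if }g\ge0.\tag{9}$$
In particular, $\Sigma\succeq(1-\sigma_1)I$ is invertible.

**Lemma 6.3.** There is $c_2=c_2(\theta)>0$ such that, for $0<\epsilon\le1$,
$$-\epsilon\Sigma\preceq\hat\Sigma-\Sigma\preceq\epsilon\Sigma\tag{10}$$
except with probability at most $6L\cdot9^ne^{-c_2\epsilon^2J}$.

*Proof.* There are three ways to divide the nucleotides into two pairs. Encode each by a function $\chi$ with values $\pm1$. The average of $\chi(\alpha)\chi(\beta)$ over the three functions is $1$ if $\alpha=\beta$ and $-1/3$ otherwise.

Fix $\chi$ and a position within the locus, and let $Y\in\{\pm1\}^n$ list the encoded nucleotides. Then $E[YY^\top]=\Sigma$. The matrix $\hat\Sigma$ is the average of $3L$ empirical second-moment matrices, each formed from $J$ independent copies of such a vector.

The population mean $m$ of $\chi$ follows the stationary diffusion
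$$dm=-\kappa m\,ds+\sqrt{1-m^2}\,dW,\qquad Em^2=\frac1{1+2\kappa}.$$
At height $t$, the quantity $e^{-\kappa t}m$ is therefore a martingale toward the leaves. Thus $Y_a$ is a sum of three kinds of terms.

- The root value has mean zero, absolute value at most $e^{-\kappa t}$, and variance $e^{-2\kappa t}/(1+2\kappa)$, where $t$ is the root height.
- The increment on a branch $e$ above $a$ has quadratic variation at most $v_e=\int_e e^{-2\kappa t}dt$. Its variance is $2\kappa v_e/(1+2\kappa)$.
- The sampling term $Y_a-m_a$ has conditional range of length two and variance $2\kappa/(1+2\kappa)$.

Order all these terms from the root down. They are martingale differences. By Hoeffding's lemma or the exponential martingale inequality, each term $X$ satisfies
$$E[e^{\lambda X}\mid\text{earlier terms}]\le e^{C_\theta\lambda^2\operatorname{Var}(X)/2},\qquad C_\theta=(1+2\kappa)\max\{1,1/(2\kappa)\}.$$
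Their variances add, so $Ee^{\langle v,Y\rangle}\le\exp(C_\theta v^\top\Sigma v/2)$ for all $v$.

Hence $\Sigma^{-1/2}Y$ is isotropic and subgaussian, with a constant depending only on $\theta$. For such a vector, the empirical second-moment matrix of $J$ independent copies is within $\epsilon$ of $I$ in operator norm, except with probability at most $2\cdot9^ne^{-c_2\epsilon^2J}$ [16, proof of Theorem 4.6.1]. A union bound over the $3L$ matrices finishes the proof. ∎

**Lemma 6.4.** If (10) holds with $\epsilon=e^{-Kw}/(4K)$, then the $d_{ab}$ are Euclidean distances.

*Proof.* We use the following consequence of the Schur product theorem. If $\pm X\preceq X'$ and $\pm Y\preceq Y'$, then $\pm X\circ Y\preceq X'\circ Y'$. It follows from the identity
$$2(X'\circ Y'\pm X\circ Y)=(X'+X)\circ(Y'\pm Y)+(X'-X)\circ(Y'\mp Y).$$

Put $\lambda=e^{-Kw}$, $Z=\hat\Sigma-\Sigma$, and
$$N=\sum_{k\ge1}\frac{(-K)^k}{k!}Z^{\circ k}.$$
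The function $ks-s^k$ is nonnegative and nondecreasing on $[0,1]$. By (9), $\pm Z^{\circ k}\preceq\epsilon^k\Sigma^{\circ k}\preceq k\epsilon^k\Sigma$. Summing gives
$$\pm N\preceq K\epsilon e^{K\epsilon}\Sigma\preceq(\lambda/3)\Sigma.\tag{11}$$

Let $g(s)=1-e^{-K(\min(s,\sigma_1)-\sigma_0)}$ and $H=g[\Sigma]\succeq0$. Applying (9) to $1-(1-g(s))(1-s)$ gives $H\circ\Sigma\preceq H+\Sigma$. Therefore
$$\pm H\circ N\preceq(\lambda/3)(H+\Sigma).\tag{12}$$

The matrix $H+\lambda I-\lambda\Sigma$ is also an entrywise nondecreasing function of $\Sigma$. Indeed, $g'\ge K\lambda\ge\lambda$ on $(\sigma_0,\sigma_1)$, and the change from the entry $\sigma_1$ to the diagonal entry $1$ is $\lambda\sigma_1\ge0$. Hence
$$\lambda\Sigma\preceq H+\lambda I\quad\text{on }\mathbf1^\perp.\tag{13}$$

Let $D$ have zero diagonal and off-diagonal entries $e^{K\sigma_0}d_{ab}^2$. The diagonals of $N$ and $H$ are $0$ and $1-\lambda$, so
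$$D=(\mathbf{11}^\top-H)\circ(\mathbf{11}^\top+N)-\lambda I.$$
On $\mathbf1^\perp$, equations (11)–(13) give
$$-D=H+\lambda I-N+H\circ N\ \succeq\ H+\lambda I-\tfrac23\lambda\Sigma-\tfrac13\lambda H\ \succeq\ 0.$$
Schoenberg's criterion now applies. ∎

*Proof of Theorem 4.4.*

(a) We always have $1-r_K(ab|c)\le d_{ab}/\min(d_{ac},d_{bc})$. When (2) is used, this is immediate. Otherwise, either $r_K(ab|c)=1$ or the right side is at least one.

Each of $\hat\sigma_{ab}-\hat\sigma_{ac}$ and $\hat\sigma_{ab}-\hat\sigma_{bc}$ is an average of $J$ independent variables in $[-4/3,4/3]$ with mean $\Delta$. By Hoeffding's inequality, both are at least $\Delta/2$ except with probability at most $2e^{-J\Delta^2/15}$. When they are, the ratio above is at most $e^{-K\Delta/4}$.

(b) Combine Lemmas 6.3 and 6.4 with section 3.3.

(c) Let $r^0$ be given by (2) with $\Sigma$ in place of $\hat\Sigma$. It is coherent by Lemma 6.4. The corresponding distances are ultrametric and have ratios at most $e^{K/2}$, so every value of $r^0$ is at least $e^{-K/2}/3$.

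Put $\epsilon=e^{-K}/(4K)$. By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ are at most $\epsilon$ in absolute value, except with probability at most $n^2e^{-J\epsilon^2}$. In that case, each ratio $2d_{ab}/(d_{ab}+d_{ac}+d_{bc})$ is within a factor $e^{K\epsilon}$ of $1-r^0(ab|c)$. The values in (2) then differ from $r^0$ by at most $e^{K\epsilon}-1<e^{-K}/3$. They are therefore nonnegative, and they form an $e^{-K}$-coherent output. ∎

### 6.5 Proofs of Theorem 4.2 and Corollary 4.5

**Sufficiency in Theorem 4.2.** If $n/J\to0$, take $K=\max\{1,\frac18\log(J/n)\}$. Then $K\to\infty$, so $r_K$ is consistent by Theorem 4.4(a). Eventually
$$JK^{-2}e^{-2K}\ge Je^{-4K}=\sqrt{nJ},$$
and Theorem 4.4(b) gives $q_0\to1$. If $(\log n)/J\to0$, replace $n$ by $\log n$ in the choice of $K$ and use Theorem 4.4(c).

For necessity it is enough to prove the second sentence of each part, since the arguments also apply along subsequences.

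**Necessity in (a).** Suppose $n\ge\gamma J$ and the rule is consistent. Theorem 4.3 with $\tau=1$ gives
$$\tfrac23e^{-f}\limsup_J q_0(n,J)\le Cf/\sqrt\gamma$$
for every $f>0$. Letting $f\downarrow0$ proves the claim.

**Necessity in (b).** Suppose $n\ge e^{\gamma J}$ and the rule is consistent. Take the star tree of height one. Given its root state $\omega$, the sequences are independent with law $\nu$. Let $p_0$ correspond to $\tau=1$, and choose $f>0$ so that $\alpha=1-e^{-f}$ satisfies $\alpha\le\min(1/2,\gamma p_0/4)$.

Let $W$ be the set of quadruples $(x,y,y',z)$ with
$$r(xy|z)\ge0.95,\qquad r(xy'|z)\ge0.95,\qquad r(yy'|z)\le0.5.$$
By (3), data containing such a quadruple are not $1/10$-coherent.

Define an auxiliary law $\mu_\omega$ on quadruples, independently across loci, with all four marginals at locus $j$ equal to $\nu_j$.

- With probability $\alpha$, give $(x_j,y_j)$ the law in Lemma 6.1, for $\delta=f$, conditioned on coalescence. Draw the other two coordinates independently.
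- With probability $\alpha$, do the same for $(x_j,y'_j)$.
- Otherwise, draw all four coordinates independently.

Under $\mu_\omega$, both $(x,y,z)$ and $(x,y',z)$ have the conditional law of the three-taxon tree with node times $1-f$ and $1$. The sequences $y,y',z$ are independent with law $\nu$. Thus $r(yy'|z)$ has mean $1/3$, and is at most $1/2$ with probability at least $1/3$. Consistency and Markov's inequality now give $\mu_\omega(W)\ge1/6$ with probability tending to one over $\omega$.

The density of $\mu_\omega$ with respect to $\nu^{\otimes4}$ is at most $(1+2\alpha/p_0)^J\le e^{\gamma J/2}$. For these $\omega$, therefore, $\nu^{\otimes4}(W)\ge e^{-\gamma J/2}/6$. The probability that none of $\lfloor n/4\rfloor$ disjoint quadruples lies in $W$ is at most
$$\exp\left(-\lfloor n/4\rfloor e^{-\gamma J/2}/6\right),$$
which tends to zero. ∎

**Proof of Corollary 4.5.** For the lower bound, Theorem 4.3 gives
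$$Cf\sqrt{J/n}\ge0.6e^{-1}-0.2>0.02.$$
For the upper bound, let $\Delta=\sigma(\tau)-\sigma(\tau+f)$, which is of order $f$, and take $K=12/\Delta$. Every tree in the class has $Kw\le12$. Parts (a) and (b) of Theorem 4.4 give both requirements once $J$ is a sufficiently large multiple of $n/\Delta^2$. ∎

### 6.6 Proof of Theorem 4.6

**Sequences.** Fix $z$ and put $R(x,y)=r(xy|z)$. Take any finite list of sequences and repeat each one $m$ times. Apply (4) to vectors that are constant on the repeats, divide by $m^2$, and let $m\to\infty$. This shows that the kernel $R$ is PSD. We may therefore write $R(x,y)=\sum_kg_k(x)g_k(y)$, with $\sum_kg_k(x)^2\le1$.

Condition on the root state and on $z$. The operator $M_f$ of Lemma 6.1 fixes constants and has norm at most $1-e^{-f}$ on their orthogonal complement. Thus $M_f\preceq e^{-f}\Pi+(1-e^{-f})I$, and
$$E[R(x,y)\mid\omega,z]=\sum_k\langle g_k,M_fg_k\rangle\le e^{-f}E_{\nu\otimes\nu}R+1-e^{-f}.\tag{14}$$
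The average of $E_{\nu\otimes\nu}R$ over $\omega$ and $z$ is the mean probability assigned to one triplet on a star tree, which is $1/3$. Hence $E[r(ab|c)]\le1-\frac23e^{-f}$.

**Gene trees.** At locus $j$, run Kingman's coalescent [9] in the root population on lineages $0,1,2,\dots$, where lineage $0$ represents $c$. Label lineage $i\ge1$ by the number $\xi_i$ of lineages remaining just after it merges with $0$. This number is finite, and the labels are exchangeable. By de Finetti's theorem, they are independent draws from a random law $\nu_j$ on the positive integers.

Two lineages form a cherry relative to $0$ exactly when their labels agree. Otherwise, the one with the larger label is sister to $0$. On the species tree, $a$ and $b$ receive labels $\xi_1,\xi_2$ with probability $e^{-f}$, and otherwise both receive $\xi_1$. Thus $r(ab|c)$ is a symmetric function $R(x,y)$ of their label vectors. The conditional law of these vectors has the form in Lemma 6.1, with $A_j=I-\Pi_j$.

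Any finite list of label vectors is realized by gene trees: at each locus, attach one subtree for each label, in order, along the path to $c$. So $R$ is PSD by the same argument as before, and (14) gives the bound.

Finally, a uniformly chosen gene tree defines a rule that is coherent on every data set. It displays the true triplet with probability $1-\frac23e^{-f}$. ∎
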